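# THE SIMULATION COST OF FINDING A ONE-DIMENSIONAL EXERCISE BOUNDARY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the cost of computing the exercise boundary of an option with $T$ exercise dates, when the underlying is a one-dimensional, stochastically monotone Markov chain available only through a one-step simulator. Under Lipschitz and monotonicity conditions that cover the put, we determine the worst-case cost of accuracy $\delta$ up to logarithmic factors. With independent samples it is $T\delta^{-2}\min(T,\delta^{-1})$ transitions. It falls to $T\delta^{-2}\min(T,\delta^{-1/2})$ for put-type payoffs and chains that preserve convexity. With monotone common random numbers it is $T\delta^{-2}$, the Monte Carlo cost of pricing one European option. Our algorithms reflect simulated paths at the estimated boundary, which keeps root finding errors from accumulating. We also show that, for fixed scale, noise level and confidence, an approximate root of one noisy increasing convex function has sample complexity of exact order $\delta^{-2}\log\log(1/\delta)$.

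## 1 INTRODUCTION

Let $\mathcal M=\mathcal M(T,m,c)$, where $T\ge2$ and $cm\ge1$, denote the following class of optimal stopping problems. A Markov chain $X_0,\dots,X_T$ on $[0,m]$ has transition kernels $P_0,\dots,P_{T-1}$. Exercise at date $t$ pays $g_t(X_t)$, and exercise is forced at date $T$. We assume:

- **(A1)** Each $g_t$ is nonincreasing, $c$-Lipschitz and at most $1$. Also $g_T\ge0$, and $g_t(m)\le0$ for $t<T$.
- **(A2)** Each $P_t$ is stochastically monotone: it maps nondecreasing functions to nondecreasing functions.
- **(A3)** Each $P_tg_{t+1}-g_t$ is nondecreasing.

The *convex* subclass $\mathcal C$ consists of the problems in which, in addition, $g_t$ is affine for $t<T$, $g_T$ is convex, and each $P_t$ maps continuous nonincreasing convex functions to convex functions.

The leading example is the put. There $X$ is the discounted price, $g_t(x)=K_t-x$ for $t<T$, and $g_T(x)=[K_T-x]_+$, with discounted strikes $K_t\le1\le m$. Condition (A3) follows from (A2) when the mean of $P_t(x,\cdot)$ is $1$-Lipschitz in $x$, as it is for a martingale. Models with independent returns preserve monotonicity and convexity, as do the usual one-dimensional diffusion models (Bergman, Grundy, and Wiener 1996). An unbounded martingale price can be capped at $m$. This changes the value at $x$ by at most $x/m$, and $m$ enters our bounds only through its logarithm.

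Put $V_T=g_T$, $C_t=P_tV_{t+1}$ and $V_t=\max(g_t,C_t)$. The function $h_t=C_t-g_t$ is nondecreasing, and it is convex in $\mathcal C$. Its roots, as $t$ varies, form the exercise boundary. We call $b$ a $\delta$-*root* of a nondecreasing function $h$ if $|h(b)|\le\delta$, or if $b=0$ and $h(0)>0$. Thresholds $b_0,\dots,b_{T-1}$ form a $\delta$-*solution* if

1. every $b_t$ is a $\delta$-root of $h_t$, and
2. the rule that exercises as soon as $X_t<b_t$ earns at least $V_t(x)-\delta$ in expectation from every date $t$ and state $x$.

The payoffs are known and the kernels are not. A call to the simulator at $(t,x)$ returns one draw from $P_t(x,\cdot)$ and costs one unit. Under *independent sampling* every draw is fresh. Under *common random numbers* (CRN) the draw is $\varphi_t(x,\xi)$, where the unknown map $\varphi_t$ is nondecreasing in $x$. The independent random seeds $\xi$ can be reused at other states, but cannot be chosen or inspected. By (A2), sampling by inversion gives such a map.

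Our main result (Theorems 5 and 7) is that, up to logarithmic factors, the worst-case cost of finding a $\delta$-solution with high probability is

$$
\mathcal N=\begin{cases}
T\delta^{-2}\min(T,\delta^{-1}) & \text{on }\mathcal M\text{ with independent sampling},\\
T\delta^{-2}\min(T,\delta^{-1/2}) & \text{on }\mathcal C\text{ with independent sampling},\\
T\delta^{-2} & \text{on either class with CRN}.
\end{cases}\tag{1}
$$

The lower bounds hold for puts on martingale prices. They hold even if one asks only for the roots, or only for a rule that is good from a single initial state.

Grant, Vora, and Weeks (1996) compute the thresholds backward in time, each as the root of a function estimated by simulation. Motivated by that procedure, Ehrlichman and Henderson (2007) showed how to find a $\delta$-root of an increasing convex function from $O(\log(cm/\delta))$ interval estimates, with a better constant than bisection. Their paper concerns one root. It does not address how errors at different dates interact, or how many samples are necessary.

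Error analyses of simulated exercise rules include García (2003), Egloff (2005) and Belomestny (2011), and Gramacy and Ludkovski (2015) develop sequential designs for locating the boundary. A uniform law of large numbers over threshold rules calls for about $T\delta^{-2}$ paths, hence $T^2\delta^{-2}$ transitions, to obtain a rule that is good from one initial state. Jin et al. (2024) show that this many paths are needed under arbitrary dependence, and that order $\delta^{-2}$ paths suffice when the payoffs at different dates are independent. Our CRN bounds carry the latter cost over to monotone Markov dependence, up to logarithms. The algorithm of Chen and Goldberg (2026) needs no such structure, but its cost is a polynomial in $T$ whose degree grows with $1/\delta$. We know of no earlier matching bounds in $T$ and $\delta$ for $\mathcal M$ or $\mathcal C$.

We obtain two further results along the way. Theorem 3 gives the sample complexity of the single-root problem of Ehrlichman and Henderson, within a constant factor unless the noise is very small. It contains an iterated logarithm, unlike the rate for noisy convex minimization in one dimension (Carpentier et al. 2026). Theorem 6 gives upper bounds for all bounded monotone payoffs on a finite monotone chain, where the optimal rule need not be a threshold rule.

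Section 2 shows why a root finder cannot simply be applied date by date, and Section 3 repairs the defect. Section 4 treats one root and Section 5 the whole boundary. Section 6 proves the lower bounds in (1), and Section 7 concludes.

Throughout, $\|\cdot\|$ is the supremum norm and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute. To *estimate* a mean is to take a median of sample means. If the variance is at most $v$, then $O((1+v/\eta^2)\log(1/\beta))$ samples give error at most $\eta$, except with probability $\beta\le1/2$. A procedure halts with arbitrary output if a step is undefined or its stated budget is exceeded. This will happen only on the failure event.

## 2 AN EXAMPLE

Take $m=1$, $\delta<1/4$, and a put with constant strike $1/2$. At each step the price stays at $x$ with probability $1-4\delta$. Otherwise it jumps to $1$ with probability $x$ and to $0$ with probability $1-x$. This problem lies in $\mathcal C$.

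The usual backward procedure cannot sample $h_t$. It samples $\tilde h_t(x)$, the expected payoff from continuing at date $t$ and then using the thresholds already found, minus $g_t(x)$.

Consider any thresholds $1/4<b_0<\dots<b_{T-1}<1/2$. A path that starts at $b_t$ and does not jump is exercised at the next date. Hence
$$
\tilde h_t(b_t)=4\delta\left[\frac{1-b_t}{2}-\Big(\frac12-b_t\Big)\right]=2\delta b_t<\delta .
$$
Every root finding problem has thus been solved to tolerance $\delta$. Yet from $X_0=1/4$ the rule exercises at once, and waiting until $T$ would have earned an additional $(1-(1-4\delta)^T)/8$.

The errors therefore add up. Tightening the tolerance to $\delta/T$ leads, by the obvious accounting, to a cost of order $T^4\delta^{-2}$. Moreover, $\tilde h_t$ has a jump at $b_{t+1}$ for $t\le T-2$, so the guarantees for convex root finders do not apply to it.

## 3 REFLECTED PATHS

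Both difficulties disappear if a simulated path is not stopped on entering the exercise region. Instead, we move it to the threshold, credit it with the difference in exercise value, and let it continue. Reflection and stopping are classically related through singular control (Karatzas and Shreve 1984), and formula (4) below resembles an early exercise premium representation (Carr, Jarrow, and Myneni 1992). The property we use is that reflection gives an exact identity even when the thresholds are wrong.

Fix arbitrary $b_0,\dots,b_{T-1}\in[0,m]$, put $b_T=0$, and define
$$
(R_tf)(x)=g_t(x)-g_t(x\vee b_t)+f(x\vee b_t).\tag{2}
$$
Let $\mathcal F_t$ be the set of nonnegative nonincreasing functions $f$ on $[0,m]$ for which $f-g_t$ is nondecreasing. When working in $\mathcal C$ we also require $f$ to be convex. Every member of $\mathcal F_t$ is $c$-Lipschitz.

The map $R_T$ is the identity. For $t<T$, the function $R_tf$ equals $f$ on $[b_t,m]$ and $g_t$ plus a constant on $[0,b_t]$, and $R_tf-g_t=(f-g_t)(\cdot\vee b_t)$. So $R_t$ maps $\mathcal F_t$ into itself. Next, $P_t$ maps $\mathcal F_{t+1}$ into $\mathcal F_t$, by (A2), (A3) and the identity
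$$
P_tf-g_t=P_t(f-g_{t+1})+(P_tg_{t+1}-g_t).
$$
Neither $R_t$ nor $P_t$ increases distances in the supremum norm.

Now define
$$
D_T=g_T,\qquad D_t=P_tR_{t+1}D_{t+1},\qquad k_t=D_t-g_t .\tag{3}
$$
Then $D_t\in\mathcal F_t$. Whatever the later thresholds are, $k_t$ is therefore nondecreasing and $c$-Lipschitz with $k_t(m)\ge0$, and it is convex in $\mathcal C$. Our algorithms seek roots of $k_t$.

**Proposition 1.** *Suppose that $b_u$ is an $\varepsilon$-root of $k_u$ for $t\le u<T$. Then for each such $u$,*
$$
\|R_uD_u-V_u\|\le\varepsilon,\qquad\|D_u-C_u\|\le\varepsilon,
$$
*$b_u$ is a $2\varepsilon$-root of $h_u$, and the threshold rule earns at least $V_u(x)-2\varepsilon$ from every state $x$ at date $u$.*

*Proof.* Put $e_u=k_u(b_u)$, except that $e_u=0$ if $b_u=0$ and $k_u(0)>0$. Put $e_T=0$. Then $|e_u|\le\varepsilon$. Since $k_u$ is nondecreasing, the functions $W_u=R_uD_u$ satisfy $W_T=g_T$ and
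$$
W_u=g_u+\max(k_u,e_u)=\max(P_uW_{u+1},\,g_u+e_u).
$$
The second term attains the maximum for $x<b_u$, and the first for $x\ge b_u$. Thus $W$ is the value function of the stopping problem with payoffs $g_u+e_u$, and the threshold rule is exactly optimal for that problem.

Every rule exercises once, so its expected payoffs in the original and perturbed problems differ by at most $\varepsilon$. Hence $\|W_u-V_u\|\le\varepsilon$, and the threshold rule earns at least $W_u-\varepsilon\ge V_u-2\varepsilon$. Finally, $\|k_u-h_u\|=\|D_u-C_u\|\le\|W_{u+1}-V_{u+1}\|\le\varepsilon$, which gives the assertion about roots. ∎

We next turn (3) into a sampler. Let $t<u\le T$ and $f\in\mathcal F_u$. Starting from $Y_t=x$, draw $X_s$ from $P_{s-1}(Y_{s-1},\cdot)$ and put $Y_s=X_s\vee b_s$, for $s=t+1,\dots,u$. Return
$$
Z(x)=\sum_{s=t+1}^{u}\big[g_s(X_s)-g_s(Y_s)\big]+f(Y_u).\tag{4}
$$
One sample costs $u-t$ transitions. Its mean is $F(x)$, where $F=P_tR_{t+1}\cdots P_{u-1}R_uf$. Hence $F\in\mathcal F_t$ and $\|F-D_t\|\le\|f-D_u\|$. Although a path may be reflected many times, the variance stays bounded.

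**Proposition 2.** *Let $\varepsilon\le1/2$. Suppose that $b_s$ is an $\varepsilon$-root of $k_s$ for $t<s<T$, and that $\|f-D_u\|\le\varepsilon$. Then*
$$
0\le F\le2,\qquad \mathbb E Z(x)^2\le8,\qquad \mathbb E\big(Z(x)-Z(y)\big)^2\le4\big(F(x)-F(y)\big),\tag{5}
$$
*where the last bound is for $x<y$ and two paths driven by the same seeds under CRN.*

*Proof.* We use the classical energy inequality (see Garsia 1973). Write $Z=\sum_sA_s$, where $A_s$ is the $s$th summand of (4), with $f(Y_u)$ included in $A_u$. Each $A_s$ is a nonnegative nonincreasing function of $X_s$. Given the past up to date $s$, the mean of $\sum_{v\ge s}A_v$ is at most $(R_sD_s)(X_s)+\varepsilon$. By Proposition 1 this is at most $1+2\varepsilon\le2$. In particular $F\le2$. Since
$$
Z^2\le2\sum_sA_s\sum_{v\ge s}A_v,
$$
conditioning gives $\mathbb EZ^2\le4\,\mathbb EZ\le8$.

Under CRN the path from $x$ stays at or below the path from $y$, so $0\le A_s(x)-A_s(y)\le A_s(x)$. The same argument applied to these differences gives the last bound. ∎

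## 4 ONE ROOT

In this section $h$ is any nondecreasing, convex, $c$-Lipschitz function on $[0,m]$ with $h(m)\ge0$. An evaluation at $x$ returns a fresh random variable with mean $h(x)$ and variance at most a known $\sigma^2>0$. Put $\Lambda=\log_2(cm/\delta)$. We assume $\Lambda\ge4$ and allow failure probability $\alpha\le1/4$.

First estimate $h(0)$ within $\delta/2$. If the estimate is at least $-\delta/2$, then $0$ is a $\delta$-root. Otherwise $h(0)<0$, and so $0\le h(m)\le cm$.

Stochastic bisection would now estimate $h$ within $\delta/2$ at up to $\lceil\Lambda\rceil$ successive midpoints, stopping early if an estimate lies in $[-\delta/2,\delta/2]$. It does not need convexity and takes $O(\Lambda(1+\sigma^2/\delta^2)\log(\Lambda/\alpha))$ evaluations. Convexity lets us halve the function value at each stage instead of the bracket, so that only the last stages are expensive.

A stage receives $\varepsilon\ge\delta$ and a point $x$ with $0\le h(x)\le2\varepsilon$. It must return a point where $0\le h\le\varepsilon$. Estimate $h(x)$ within $\varepsilon/8$, and return $x$ if the estimate is at most $7\varepsilon/8$. Otherwise $h(x)>3\varepsilon/4$, and $h(x-y^*)=\varepsilon/2$ for some $y^*\in(\varepsilon/(4c),x)$. Form the grid of points $x-y_i\ge0$, where
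$$
y_i=\frac{\varepsilon}{4c}\Big(\frac{13}{12}\Big)^i,\qquad i=0,1,\dots .
$$
It has $n=O(\Lambda)$ points. Call a grid point *good* if $|h-\varepsilon/2|\le\varepsilon/8$ there. The good points are consecutive. At least one exists, because the largest $y_i\le y^*$ is at least $12y^*/13$, and convexity gives
$$
\frac\varepsilon2\le h(x-y_i)\le\frac1{13}\cdot2\varepsilon+\frac{12}{13}\cdot\frac\varepsilon2<\frac{5\varepsilon}8 .
$$

We search the grid by probabilistic bisection (Horstein 1963; Burnashev and Zigangirov 1974). Guarantees of this kind are due to Karp and Kleinberg (2007) and Gretta and Price (2024). From the latter we borrow the idea of testing quantiles of the queried points.

Give each grid point weight $1$ and perform $N$ rounds, where $N\ge10\log_2n$ is a positive multiple of $10$. In each round, choose a weighted median $z$ and average $\lceil640\sigma^2/\varepsilon^2\rceil$ evaluations there. If the average exceeds $\varepsilon/2$, halve the weights of all points $\ge z$. Otherwise halve the weights of all points $\le z$.

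Call a round a *mistake* if $z$ is not good and the average falls on the wrong side of $\varepsilon/2$. By Chebyshev's inequality this has conditional probability at most $1/10$. By the Azuma–Hoeffding inequality, there are at most $N/5$ mistakes, except with probability $e^{-N/50}$.

Each round multiplies the total weight by at most $3/4$. A fixed good point loses weight only in mistakes and in rounds that query a good point. If there are $N'$ rounds of the latter kind, then
$$
2^{-N/5-N'}\le n(3/4)^N .
$$
Since $\log_2(4/3)>0.41$, it follows that $N'>N/10$.

Now sort the $N$ queried points. One of those with ranks $N/10,2N/10,\dots,N$ is good. Estimate $h$ within $\varepsilon/8$ at these ten points, and return the one whose estimate is closest to $\varepsilon/2$. At that point $|h-\varepsilon/2|\le3\varepsilon/8$, so the stage has succeeded.

A stage with failure probability $\beta$ thus takes $O((1+\sigma^2/\varepsilon^2)\log(\Lambda/\beta))$ evaluations. Start from $x=m$ and run the stages with $\varepsilon=2^j\delta$, for $j=\lceil\Lambda\rceil-1,\dots,0$. Give each stage and the initial test failure probability $\beta=\alpha/(\Lambda+2)$. Summing over $j$ yields the upper bound in Theorem 3.

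For the lower bound we use copies, at different scales, of the function that Ehrlichman and Henderson (2007) use to slow down bisection. With $J=\lfloor\Lambda/2\rfloor$, let
$$
h^{(j)}(x)=4\delta\big[1-4^j(1-x/m)\big]_+-2\delta,\qquad j=0,\dots,J-1 .
$$
These functions are nondecreasing, convex and $c$-Lipschitz. The $\delta$-roots of $h^{(j)}$ are the points with $4^j(1-x/m)\in[1/4,3/4]$, and these sets are disjoint.

Let the noise be Gaussian with variance $\sigma^2$, and consider a successful procedure that makes at most $n^*$ evaluations. For some $j\ge1$, it returns a $\delta$-root of $h^{(j)}$ with probability at most $\alpha/(J-1)$ under $h^{(0)}$. It does so with probability at least $3/4$ under $h^{(j)}$. Each evaluation contributes at most $8\delta^2/\sigma^2$ to the Kullback–Leibler divergence between the two experiments. The data processing inequality gives
$$
\frac{8n^*\delta^2}{\sigma^2}\ge\frac34\log\frac{J-1}{\alpha}-\log2\ge\frac14\log\frac{J-1}\alpha .
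$$
We have proved the following.

**Theorem 3.** *Let $\Lambda=\log_2(cm/\delta)\ge4$ and $\alpha\le1/4$. For nondecreasing, convex, $c$-Lipschitz $h$ with $h(m)\ge0$, a $\delta$-root can be found with probability at least $1-\alpha$ from*
$$
O\Big(\big(\sigma^2\delta^{-2}+\Lambda\big)\log(\Lambda/\alpha)\Big)
$$
*unbiased evaluations of variance at most $\sigma^2$. Every procedure with this guarantee needs $\Omega(\sigma^2\delta^{-2}\log(\Lambda/\alpha))$ evaluations in the worst case. The two bounds agree whenever $\sigma^2\ge\Lambda\delta^2$.*

## 5 ALL EXERCISE DATES

If every reflected path runs to maturity, the total cost is quadratic in $T$. To do better we end most paths early, at a date where an estimate of the whole function $D_u$ has been stored. That estimate must lie in $\mathcal F_u$, so that the functions sampled at earlier dates keep their shape.

### 5.1 Estimating a Curve by Its Upper Envelope

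We use adaptive subdivision, as in the sandwich algorithm (Rote 1992) and its noisy relatives (Ehrlichman and Henderson 2007; Simchowitz et al. 2018). Under CRN we add the multilevel idea of Heinrich (2001).

**Proposition 4.** *Let $F\in\mathcal F_t$ have an unbiased sampler $Z$ satisfying (5). Let $\eta,\beta\le1/2$ and $d=\lceil\log_2(cm/\eta)\rceil$. With probability at least $1-\beta$, one can find $\hat F\in\mathcal F_t$ with $\|\hat F-F\|\le12\eta$ from $O(n\log(d/(\eta\beta)))$ samples of $Z$. Here $n=d\eta^{-3}$ in general, $n=d\eta^{-5/2}$ in the convex case, and $n=d^3\eta^{-2}$ under CRN.*

*Proof.* We compute estimates $\bar F(x)$ at $0$, at $m$, and at points obtained by repeatedly halving $[0,m]$. Suppose for now that all estimates are within $\eta$ of $F$. The *drop* of an interval $[x,y]$ is $F(x)-F(y)$.

*General case.* Split an interval if its estimated drop exceeds $3\eta$. A split interval has drop greater than $\eta$, and hence length greater than $\eta/c$. So splits occur only at depths $0,\dots,d-1$, with at most $2/\eta$ at each depth. An interval left unsplit has drop at most $5\eta$. There are $O(d/\eta)$ estimates, each based on samples of variance at most $8$.

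*Convex case.* The *gap* of $[x,y]$ is $(F(x)+F(y))/2-F((x+y)/2)$. Estimate $F$ at the midpoint, and split if the estimated gap exceeds $3\eta$. The gap is at most the drop, so the same depth bound holds.

At a given depth, the drops of successive half-intervals are nonnegative and nonincreasing from left to right. They decrease by more than $2\eta$ within each split interval. The $j$th split interval from the right therefore has drop greater than $2j\eta$. The drops sum to at most $2$, so there are at most $\sqrt{2/\eta}$ splits at this depth, and $O(d\eta^{-1/2})$ estimates in all.

On an unsplit interval, the chord of $F$ minus $F$ is nonnegative, concave, and at most $5\eta$ at the midpoint. It is therefore at most $10\eta$ throughout.

*CRN.* Split as in the general case, and put $\eta'=\eta/(d+1)$. Estimate $F(0)$ and $F(m)$ within $\eta'$. When $[x,y]$ is split at $z$, estimate the mean of $Z(x)-Z(z)$ within $\eta'$, and subtract the result from $\bar F(x)$ to obtain $\bar F(z)$. Each $\bar F(z)$ combines at most $d+1$ estimates, so its error is at most $\eta$.

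By (5), the variance of $Z(x)-Z(z)$ is at most the known quantity $v=4(\bar F(x)-\bar F(y)+2\eta)$. Because the interval was split,
$$
20\eta\le v\le20\big(F(x)-F(y)\big).
$$
The values of $v$ at one depth thus sum to at most $40$. Over all splits, $\sum(1+v/\eta'^2)=O(d^3\eta^{-2})$.

In every case, at most $O(d/\eta)$ estimates are made up to and including the first inaccurate one. Giving each a failure probability of order $\beta\eta/d$ yields the stated confidence and sample counts.

*The envelope.* Let $\hat F$ be the pointwise supremum of all $f\in\mathcal F_t$ with $f\le\bar F+\eta$ at the sampled points. Then $\hat F\in\mathcal F_t$ and $\hat F\ge F$, and $\hat F\le F+2\eta$ at those points. On each unsplit interval, monotonicity gives $\hat F\le F+7\eta$ in the general and CRN cases. Convexity gives $\hat F\le F+12\eta$ in the convex case. ∎

The envelope is explicit. It is the function $z\mapsto\min_x\{\bar F(x)+\eta+[g_t(z)-g_t(x)]_+\}$, with the minimum over sampled points, or in the convex case the greatest convex minorant of this function.

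### 5.2 A Guarantee for the Whole Boundary

Put $\varepsilon=\delta/2$. We give two algorithms. Each works backward from $t=T-1$, uses fresh randomness at every date, and allots failure probability $\alpha/T$ to each date. At date $t$ we condition on success at all later dates, so Proposition 2 applies. By Proposition 1, it suffices to make every $b_t$ an $\varepsilon$-root of $k_t$.

*Few dates.* Use (4) with $u=T$ and $f=g_T$. Then $Z(x)-g_t(x)$ is an unbiased evaluation of $k_t(x)$ with variance at most $8$, and it costs at most $T$ transitions. Find $b_t$ by Theorem 3 in $\mathcal C$, and by stochastic bisection in $\mathcal M$. With $\Lambda=\log_2(cm/\varepsilon)$, the total costs are respectively
$$
O\big(T^2(\delta^{-2}+\Lambda)\log(T\Lambda/\alpha)\big)\quad\text{and}\quad O\big(T^2\delta^{-2}\Lambda\log(T\Lambda/\alpha)\big).
$$

*Many dates.* Paths now end at a stored estimate, as in the look-ahead method of Egloff (2005). We choose their lengths by the binary indexing scheme of Fenwick (1994). Let $u(t)-t$ be the largest power of $2$ that divides $T-t$, and put
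$$
L=1+\lfloor\log_2T\rfloor,\qquad \eta=\frac{\varepsilon}{12L},\qquad \hat D_T=g_T .
$$
At date $t$, do the following.

1. Apply Proposition 4 to the sampler (4) with $u=u(t)$ and $f=\hat D_{u(t)}$. Call the result $\hat D_t$.
2. Let $b_t$ be the least $x$ with $\hat D_t(x)\ge g_t(x)$. Such an $x$ exists because $\hat D_t(m)\ge0\ge g_t(m)$.

Let $\nu(t)\le L$ be the number of ones in the binary expansion of $T-t$. Then $\nu(u(t))=\nu(t)-1$, and induction gives
$$
\|\hat D_t-D_t\|\le\|\hat D_{u(t)}-D_{u(t)}\|+12\eta\le12\eta\,\nu(t)\le\varepsilon .\tag{6}
$$
The thresholds between $t$ and $u(t)$ contribute no error to (6), because $D_t$ is defined in terms of the thresholds actually used. By (6), $b_t$ is an $\varepsilon$-root of $k_t$, so the induction can continue.

A path length $2^j$ is used at no more than $T/2^j$ dates, so $\sum_t(u(t)-t)\le TL$. The total cost is therefore $O(TLn\log(dT/(\eta\alpha)))$, with $n$ and $d$ as in Proposition 4. Put $\ell=\log(Tcm/(\delta\alpha))$. Each of $L$, $d$ and $\log(dT/(\eta\alpha))$ is $O(\ell)$. The cost in the three cases is thus
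$$
O(T\delta^{-3}\ell^6),\qquad O(T\delta^{-5/2}\ell^{11/2}),\qquad O(T\delta^{-2}\ell^7).
$$
Choosing the cheaper of the two algorithms proves our main upper bound.

**Theorem 5.** *Let $\delta\le1/8$, $\alpha\le1/4$ and $\ell=\log(Tcm/(\delta\alpha))$. In each of the three settings of (1), there is an algorithm that simulates $O(\mathcal N\ell^7)$ transitions and returns a $\delta$-solution with probability at least $1-\alpha$.*

By (6) and Proposition 1, the algorithm for many dates also delivers every continuation value $C_t$ within $\delta$, uniformly over $[0,m]$.

### 5.3 Other Monotone Payoffs

Without (A3), the exercise region may have many components. A variant of reflection still works: instead of exercising, we move the path to a state whose continuation value matches the exercise value.

Consider a stochastically monotone chain on $\{1,\dots,S\}$ with nonincreasing payoffs $g_t$ taking values in $[0,1]$. Add absorbing states $0$ and $m=S+1$, with payoffs $1$ and $0$ at all dates. To take a step from a real $y\in[0,m]$, first replace $y$ by $\lfloor y+\omega\rfloor$, where $\omega$ is uniform on $[0,1)$. Coupled paths share $\omega$.

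Let $\rho_t:\{0,\dots,m\}\to[0,m]$ be nondecreasing maps with $\rho_t(m)=m$, and let $\rho_T\equiv m$. Replace reflection by the move $Y_s=X_s\wedge\rho_s(X_s)$. Let $D_T$ be the linear interpolant of $g_T$, and put
$$
D_t(y)=\mathbb E\big[D_{t+1}(Y_{t+1})\mid Y_t=y\big].
$$
Each $D_t$ is nonincreasing, with $D_t(0)=1$ and $D_t(m)=0$.

Run the algorithm for many dates with $\hat D_T=D_T$ and the sampler $Z=\hat D_{u(t)}(Y_{u(t)})$. This sampler takes values in $[0,2]$, and under CRN it is nonincreasing in the starting point. It therefore satisfies (5). Its mean is nonincreasing and linear between integers, hence $2$-Lipschitz. Proposition 4 applies with $c=2$ and with $-2x$ in place of $g_t(x)$ in the definition of $\mathcal F_t$. So (6) holds as before.

In place of step 2, for $x<m$ let $\rho_t(x)$ be the least $y$ with $\hat D_t(y)\le g_t(x)$, or $m$ if there is none. This map is nondecreasing. We claim that $\tilde g_t=D_t\circ\rho_t$ is within $\varepsilon$ of $g_t$. At $x=m$ both vanish. If $\hat D_t(\rho_t(x))=g_t(x)$, the claim is (6). In the remaining cases either $\hat D_t(0)<g_t(x)\le D_t(0)$ or $D_t(m)\le g_t(x)<\hat D_t(m)$, and (6) again suffices.

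Since $D_t$ is nonincreasing,
$$
D_t\big(x\wedge\rho_t(x)\big)=\max\big(D_t(x),\tilde g_t(x)\big).
$$
Thus $D_t$ is the exact continuation value for the payoffs $\tilde g_0,\dots,\tilde g_{T-1},g_T$. Exercising when $\rho_t(x)<x$ is optimal for those payoffs. The perturbation argument of Proposition 1 now gives the following result.

**Theorem 6.** *Consider any stochastically monotone chain on $S$ ordered states, with nonincreasing payoffs in $[0,1]$. Let $\delta\le1/8$, $\alpha\le1/4$ and $\ell=\log(TS/(\delta\alpha))$. With probability at least $1-\alpha$, a rule that is within $\delta$ of optimal from every date and state can be found from $O(T\delta^{-2}\ell^7)$ transitions under CRN, or from $O(T\delta^{-3}\ell^6)$ independent transitions.*

## 6 LOWER BOUNDS

We construct puts in which each of $M$ exercise decisions depends on a separate hidden sign. Learning one sign will take order $T\delta^{-2}$ transitions.

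### 6.1 A Family of Puts

Since $cm\ge1$, rescaling the state allows us to take $m=c=1$. Let $\delta\le2^{-20}$ and $a=2^{11}\delta\le1/512$. Let $M$ be an integer with $1\le M\le T/2$, put $w=1/(4M)$, and assume $w\ge16a$. Let $z_t=1/2-tw$ for $0\le t\le M$. For $\theta\in\{-1,1\}^M$, define
$$
r_t(x)=\Big[1-\frac{4(x-z_t)^2}{w^2}\Big]_+,\qquad \psi(x)=x^2+a\sum_{t=1}^M\theta_tr_t(x)^2 .
$$
The bumps $r_1^2,\dots,r_M^2$ are continuously differentiable and are positive on disjoint subintervals of $[1/8,1/2)$. Their first derivatives are at most $4/w$ in absolute value, and their second derivatives are at least $-16/w^2$. Hence $0\le\psi'\le2$, and $\psi$ is convex if $w^2\ge8a$.

Let $Q$ be the kernel that sends $x$ to $0$, $1/2$ and $1$ with probabilities
$$
1-2x+\psi(x),\qquad 2x-2\psi(x),\qquad \psi(x).
$$
These are binomial probabilities outside the bumps, and each is at least $1/128$ on $[1/8,1/2]$. The kernel has mean $x$. It is monotone because $\psi$ and $2x-\psi$ are nondecreasing. Also, $Qf$ is an affine function plus $(f(0)-2f(1/2)+f(1))\psi$, so $Q$ preserves convexity when $\psi$ is convex.

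Let $B_t$ be the kernel that fixes $x\le z_t$ and sends $x>z_t$ to $z_t$ or $1$, with mean $x$. It replaces a function by its chord on $[z_t,1]$, so it preserves monotonicity and convexity. With $N=T-M$ and $I$ the identity kernel, put
$$
P_t=(1-w)I+wB_{t+1}\quad(t<M),\qquad P_t=\Big(1-\frac1N\Big)I+\frac1NQ\quad(t\ge M).
$$

The price is a martingale, so the functions $U_t=V_t+x$ and $G_t=C_t+x$ satisfy
$$
G_t=P_tU_{t+1},\qquad U_t=\max(K_t,G_t),\qquad h_t=G_t-K_t .
$$
Take $K_t=1/2$ for $t>M$. Then $U_T=1/2+[x-1/2]_+$, and $U_t=G_t$ for $M<t<T$.

Direct calculation gives $Q[x-1/2]_+=\psi/2$ and $Q(x-\psi)=(x-\psi)/2$. Hence $Q^j[x-1/2]_+=x/2-2^{-j}(x-\psi)$ for $j\ge1$. Let $J$ be binomial with parameters $N$ and $1/N$, and put $p=\mathbb P(J=0)$ and $q=\mathbb E[2^{-J};J\ge1]$. Then
$$
G_M(x)=\frac12+p\Big[x-\frac12\Big]_++\Big(\frac{1-p}2-q\Big)x+q\psi(x).\tag{7}
$$
Here $q\le(1-p)/2$ and $q\ge\mathbb P(J=1)/2\ge1/(2e)>1/6$.

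Let a superscript $0$ denote the reference model $\psi(x)=x^2$. Define the remaining strikes recursively by $K_t=G^0_t(z_t)$ for $t=M,\dots,0$. They do not depend on $\theta$, and $K_{t+1}\le K_t\le1$. Every problem in the family lies in $\mathcal M$, and it lies in $\mathcal C$ if $w^2\ge8a$.

We now find the optimal decisions. By (7), $G^0_M$ has slope at least $q/2$ on $[z_M,1]=[1/4,1]$. For $t<M$, we have $U^0_{t+1}=G^0_{t+1}$ on $[z_{t+1},1]$, and $B_{t+1}U^0_{t+1}$ is nondecreasing. By induction, $G^0_t$ has slope at least $(1-w)^{M-t}q/2\ge3q/8$ on $[z_t,1]$.

The kernels before date $M$ do not depend on $\theta$, so (7) also gives $\|G_t-G_t^0\|\le qa$ and $\|U_t-U_t^0\|\le qa$ for $t\le M$. Therefore, in every model including the reference model,
$$
h_t(x)\ge\frac{3qw}8-qa\ge5qa\qquad(t\le M,\ x\ge z_t+w).\tag{8}
$$

Fix $1\le t\le M$ and put $\Delta_s=\theta_t(G_s(z_t)-G_s^0(z_t))$. By (7), $\Delta_M=qa$. For $t<s\le M$, (8) shows that $U_s(z_t)=G_s(z_t)$ in both models. Hence
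$$
\Delta_{s-1}\ge(1-w)\Delta_s-wqa\ge\Delta_s-2wqa .
$$
Since $2wM=1/2$, we conclude that
$$
\theta_th_t(z_t)=\Delta_t\ge\frac{qa}2\ge\frac a{12}>\delta .\tag{9}
$$

### 6.2 Counting Transitions

By (9), a $\delta$-root of $h_t$ lies below $z_t$ if $\theta_t=1$ and above $z_t$ if $\theta_t=-1$. So $\delta$-roots of all the $h_t$ determine $\theta$.

A good exercise rule determines most of $\theta$. Consider a nonrandomized rule, possibly history dependent, that is within $\delta$ of optimal from $X_0=3/4$. If it exercises at time $\tau$, its loss is
$$
\mathbb E\Big[\sum_{t<\tau}(V_t-C_t)(X_t)+(V_\tau-g_\tau)(X_\tau)\Big],
$$
which is the expected sum of $|h_t(X_t)|$ over its wrong decisions. The price stays at $3/4$ through date $M$ with probability at least $3/4$. By (8), the rule cannot exercise along that history.

For $1\le t\le M$, the history that stays at $3/4$ and then moves to $z_t$ at date $t$ has probability
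$$
(1-w)^{t-1}w\,\frac{1/4}{1-z_t}\ge\frac1{16M}.
$$
By (9), a wrong decision there costs at least $a/(192M)>8\delta/M$. Guess $\theta_t=1$ exactly when the rule continues after this history. Then fewer than $M/8$ guesses are wrong.

Suppose an algorithm makes at most $n$ calls and performs either task with probability at least $3/4$. The expected fraction of wrong guesses is then at most $3/8$. We apply Assouad's argument (see Tsybakov 2009). Let $\mathbb P_\theta$ be the law of the algorithm's run, and let $\theta^{(t)}$ be $\theta$ with its $t$th sign reversed. The error probabilities of the $t$th guess under these two models sum to at least one minus their total variation distance. Averaged over $\theta$ and $t$, that distance is therefore at least $1/4$. The inequalities of Pinsker and Jensen give
$$
\frac1{M2^M}\sum_{\theta}\sum_{t=1}^M\mathrm{KL}\big(\mathbb P_\theta\,\|\,\mathbb P_{\theta^{(t)}}\big)\ge\frac18 .\tag{10}
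$$

*Independent sampling.* A call at $(s,x)$ has the same law under $\theta$ and $\theta^{(t)}$ unless $s\ge M$ and $r_t(x)>0$. For a given call this holds for at most one $t$. In that case the probabilities defining $Q$ differ by at most $2a$, $4a$ and $2a$, and each is at least $1/128$. By convexity of the divergence and the chi-squared bound, the call contributes at most $128\cdot24a^2/N$.

By the chain rule, the left side of (10) is at most $3072\,na^2/(MN)$. Since $N\ge T/2$, we obtain $n=\Omega(MT\delta^{-2})$. For $\mathcal M$ take $M=\min(\lfloor T/2\rfloor,\lfloor1/(64a)\rfloor)$, which ensures $w\ge16a$. For $\mathcal C$ take $M=\min(\lfloor T/2\rfloor,\lfloor1/(12\sqrt a)\rfloor)$, which ensures both $w\ge16a$ and $w^2\ge8a$.

*CRN.* Take $M=1$, so that both problems lie in $\mathcal C$, and simulate $P_0$ by inversion. At later dates the seed says "stay" with probability $1-1/N$. Otherwise it is a pair $(\xi,\xi')$ with density $1+a\theta_1r_1'(\xi)r_1'(\xi')$ on the unit square, and the next state is
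$$
\tfrac12\big(\mathbf 1\{\xi\le x\}+\mathbf 1\{\xi'\le x\}\big).
$$
Since $|r_1'|\le16$, the density is within $256a\le1/2$ of $1$. Its marginals are uniform, and $\mathbb P(\xi\le x,\xi'\le x)=\psi(x)$. So this is a monotone simulator of $Q$.

Even if it is revealed in full, a seed contributes only $O(a^2/N)$ to the divergence. The algorithm uses at most $n$ seeds, so (10) gives $n=\Omega(T\delta^{-2})$.

**Theorem 7.** *Let $T\ge2$, $cm\ge1$ and $\delta\le2^{-20}$, and fix one of the three settings of (1). Suppose that, for every problem and every admissible simulator, an algorithm performs one of the following tasks with probability at least $3/4$:*

1. *it returns a $\delta$-root of every $h_t$; or*
2. *it returns a nonrandomized exercise rule that is within $\delta$ of optimal from the single initial state $3m/4$.*

*Then it simulates $\Omega(\mathcal N)$ transitions in the worst case. This remains true if the problems are restricted to puts with nonincreasing discounted strikes on martingale prices.*

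## 7 CONCLUSION

Table 1 restates Theorems 5 and 7 for frequent exercise. The cost is measured in full-length paths, that is, in units of $T$ transitions.

Table 1: Worst-case cost of a $\delta$-solution when $T\ge1/\delta$, up to logarithmic factors.

| Class | Independent sampling | CRN |
|---|---|---|
| Monotone, $\mathcal M$ | $\delta^{-3}$ | $\delta^{-2}$ |
| Convex, $\mathcal C$ | $\delta^{-5/2}$ | $\delta^{-2}$ |

For one root, convexity saves a logarithmic factor over stochastic bisection. For the whole boundary under independent sampling, it saves a factor $\delta^{-1/2}$. With monotone common random numbers it is not needed, and the boundary costs about as much as a Monte Carlo estimate of one European price.

We have not optimized the logarithmic factors in Theorem 5. Our lower bounds concern boundaries and exercise rules. They do not settle the cost of estimating a single price from independent samples, and they do not cover methods that choose their own seeds, such as quasi-Monte Carlo.
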